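# Spectral or PSPACE-Hard: A Dichotomy for the Features Learned by Tied-Weight `word2vec`-like Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Karkada et al. (2025) solved the training dynamics of `word2vec` without assumptions on the corpus, after making the pair loss quadratic and the pair weights constant. We show that, in the worst case, neither simplification can be dropped. We consider tied-weight models of any fixed embedding dimension whose pair loss is analytic, and is nondegenerate and symmetric at independence. If the loss has constant curvature, the learned features are given by an eigendecomposition. For every other loss in the class, the choice of corpus alone can make training emulate the gradient flow of any quartic form on a sphere. As a result, deciding which of two orthogonal features is learned is PSPACE-hard when counts are written in binary, and P-hard for corpora of polynomial length. This holds from Gaussian initialization at every scale below an inverse polynomial in the vocabulary size. The hard corpora are artificial, with weak co-occurrence signal and small eigengaps.

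## 1 Introduction

A theory of feature learning should take the data and the loss, and say what will be learned without running the training algorithm. Word embeddings are one of the few settings with such a theory. Karkada et al. (2025) introduced *quadratic word embedding models* (QWEMs), whose features are the top eigenvectors of an explicit co-occurrence matrix. On Wikipedia, these features resemble those of `word2vec` (Mikolov et al., 2013). The spectral description now underlies accounts of linear analogies, feature manifolds and concept hierarchies (Korchinski et al., 2025; Karkada et al., 2026; Nava and Wyart, 2026).

A QWEM differs from tied-weight `word2vec` in two ways. The logistic loss is replaced by its Taylor polynomial, and word pairs are reweighted to have equal total weight. Karkada et al. ask whether these assumptions can be relaxed, and they test each one by ablation. We answer the question for a class of losses that contains all four models in their ablation.

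**Contributions.** Fix an embedding dimension and a loss satisfying Setting 1 below.

- We prove that either the model is a QWEM up to rank-one weights, or predicting its learned features is PSPACE-hard (Theorem 1). Removing either simplification gives the second case.
- In the second case, prediction is P-hard for corpora of polynomial length, on which training from inverse-polynomial initialization takes polynomial time. Spectral predictions can be computed in polylogarithmic parallel time. No such prediction exists for `word2vec` on all corpora unless NC = P.
- Both results follow from an emulation theorem. Any departure from constant curvature lets a corpus program the training dynamics with an arbitrary quartic potential (Theorem 2).

**Relation to previous work.** Levy and Goldberg (2014) found the minimizer of the `word2vec` loss without a rank constraint. Weighted low-rank approximation reduces to an SVD for rank-one weights, can have spurious minima otherwise, and is NP-hard in general (Srebro and Jaakkola, 2003; Gillis and Glineur, 2011; Yalcin et al., 2021). The hardness results take the weights as input and concern the global minimum, which training need not find. Here the weighting rule is fixed, the weights may all be equal, and the question is where training actually ends.

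Computation by continuous dynamics has a long history. The closest result is that of Šíma and Orponen (2003), who simulate space-bounded computation in symmetric Hopfield networks from a prescribed initial state. We borrow from that literature the use of exponentially graded scales to make symmetric couplings act in one direction. Bournez (2026) obtains PSPACE-complete prediction for general polynomial vector fields. Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent with a designed sequence of examples, and Abbe and Sandon (2020) emulate learning algorithms with designed networks. In our setting the architecture, loss and random initialization are all given, and only the corpus is chosen. To our knowledge, the emulation theorem and the resulting classification of losses are new.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\nabla_S$ for the gradient along the unit sphere.

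**Setup.** A *corpus* is a symmetric $V\times V$ table of positive integer co-occurrence counts with total $N$. Let $P_{ij}$ be the normalized counts, $P_i=\sum_jP_{ij}$, and $r_{ij}=P_{ij}/(P_iP_j)$. A *model* consists of a dimension $d\ge1$, a rational exponent $\alpha\in[0,1]$ and a pair loss $\ell(r,m)$. The embeddings $w_i$ are the rows of $W\in\mathbb R^{V\times d}$, and

$$
\mathcal L(W)=\frac1{2V}\sum_{i,j}(V^2P_iP_j)^\alpha\,\ell(r_{ij},w_i^\top w_j).
$$

Training is the gradient flow

$$
\dot W=-\nabla\mathcal L=G(W)W,\qquad G_{ij}=-\tfrac1V(V^2P_iP_j)^\alpha\,\partial_m\ell(r_{ij},w_i^\top w_j),
$$

started from independent $\mathcal N(0,\sigma^2)$ entries.

**Setting 1 (Admissible losses).** The function $\ell$ is real analytic on $(0,\infty)\times\mathbb R$ and has the following properties.

1. *Nondegeneracy.* $\partial_m^2\ell(1,0)>0$ and $\partial_r\partial_m\ell(1,0)\neq0$.
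2. *Symmetry at independence.* $\ell(1,m)-\kappa m$ is even in $m$ for some $\kappa\ge0$.
3. *Computability.* Each partial derivative at $(r,0)$ can be evaluated to $b$ bits in time polynomial in $b$ and the length of the rational number $r$.

We call a model *spectral* if $\partial_m^2\ell$ is constant. These are QWEMs with rank-one weights and a general entrywise target.

**The four models of the ablation.** With $k\ge1$ negative samples, the skip-gram loss is $\ell=\Psi(r)[r\varphi(-m)+k\varphi(m)]$. Each of the following choices is admissible.

| | $\varphi(m)=\log(1+e^m)$ | $\varphi(m)=m/2+m^2/8$ |
|---|---|---|
| $\Psi=1$, $\alpha=1$ | `word2vec`, not spectral | weighted factorization, not spectral |
| $\Psi=1/(r+k)$, $\alpha=0$ | reweighted `word2vec`, not spectral | QWEM, spectral |

**The prediction problem.** Let $A_{ij}=-(V^2P_iP_j)^{\alpha/2}\partial_m\ell(r_{ij},0)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\Pi(t)$ project onto the column space of $W(t)$, which is the span of the learned features. Fix a large constant $C_0$ depending on the model.

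An instance of *feature prediction* is a corpus together with two orthogonal unit vectors $u_+,u_-\in\mathbb R^V$, given to accuracy $1/N$. There are two promises.

- The eigengap satisfies $\lambda_d-\max(\lambda_{d+1},0)\ge1/N$.
- There is a sign $\varsigma$ such that, for every $\sigma\in(0,V^{-C_0}]$, with probability at least $0.99$,

$$
|\Pi(t)u_\varsigma|\ge0.99\quad\text{and}\quad|\Pi(t)u_{-\varsigma}|\le0.01\quad\text{for all large }t.\tag{1}
$$

The task is to find $\varsigma$.

## 3 A Dichotomy for Word Embedding Models

### 3.1 Every admissible model is spectral or hard to predict.

**Theorem 1 (Dichotomy).** *Fix a model satisfying Setting 1.*

*(a) If the model is spectral, feature prediction is solvable in polynomial time with counts in binary, and in NC with counts in unary.*

*(b) Otherwise, feature prediction is PSPACE-hard with counts in binary, and P-hard under NC reductions with counts in unary. On the hard instances, (1) holds for all $t\ge N\log(1/\sigma)$. It also holds for gradient descent with any step size at most $N^{-2}$.*

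*Proof.* Part (a) is standard and is recalled in Appendix A.1. Part (b) is proved in Section 4. ∎

Thus, unless P = PSPACE, the spectral models are exactly the admissible models whose features can be predicted efficiently on every corpus. Unary counts correspond to giving the text itself as input.

### 3.2 Every non-spectral model emulates all quartic gradient flows.

For a unit vector $a\in\mathbb R^n$ and $\lambda\in(0,1]$, let $\mathcal D(a,\lambda)$ be the law of the direction of

$$
\lambda g+(1-\lambda)(g^\top a)a,\qquad g\sim\mathcal N(0,I_n).
$$

This law is uniform at $\lambda=1$ and concentrates at $\pm a$ as $\lambda\to0$.

**Theorem 2 (Emulation).** *Fix a non-spectral model satisfying Setting 1. Let $n$ be large and $0<\eta\le1/n$. Let $Q$ be a quartic form on $\mathbb R^n$ with coefficients in $[-1,1]$, and let $a$ be a unit vector. In time $\operatorname{polylog}(1/\eta)$ on $n^{O(1)}$ processors, one can construct*

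- *a corpus with $V=n^{O(1)}$ and $N=\eta^{-O(1)}$ that satisfies the eigengap promise,*
- *numbers $\epsilon,\nu\ge\eta^{O(1)}$, and*
- *a matrix $[X_0\ X_1]\in\mathbb R^{V\times((d-1)+n)}$ with orthonormal columns,*

*such that the following holds. For every $\sigma\in(0,V^{-C_0}]$, with probability $1-O(1/n)$, there are a time $t_*\le\eta^{-O(1)}\log(1/\sigma)$ and a curve $z(t)$ on the unit sphere such that, for all $t\ge t_*$,*

$$
\Big\|\frac{WW^\top}{\epsilon V}-2X_0X_0^\top-X_1zz^\top X_1^\top\Big\|\le\eta,
\qquad
\big|\nu^{-1}\dot z+\nabla_SQ(z)\big|\le\eta .
$$

*The point $z(t_*)$ is within $n^{-4}$ of a sample from $\mathcal D(a,\lambda)$, where $\lambda$ is determined by the corpus and $\sigma$. The same conclusions hold for every perturbed flow $\dot W=(G(W)+\Xi(t))W$ with $\|\Xi(t)\|\le1/N$.*

*Proof.* See Appendices A.2 and A.3. ∎

The mechanism is easiest to see for $d=1$. Give word $i$ a latent vector $v_i$, and make its excess co-occurrence with word $j$ approximately $\epsilon v_i^\top v_j$. The quadratic part of the loss drives the embeddings to $w_i\approx\sqrt\epsilon\,v_i^\top z$ with $|z|=1$, and leaves $z$ free. The first neglected Taylor term then moves $z$. For reweighted `word2vec`, this term is a negative multiple of

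$$
\sum_{i,j}(w_iw_j)^4=\epsilon^4\Big(\sum_i(v_i^\top z)^4\Big)^2 .
$$

We can perturb the fourth moments of the $v_i$ freely while keeping their covariance fixed, so the potential can be any quartic form. For a general loss, the first neglected terms involve both $r$ and $m$, and they could cancel. Auxiliary latent coordinates, which the model never learns, let us isolate one of them.

## 4 Computation in Latent Space

We now need a quartic form whose gradient flow computes. The computation must start from a random point and tolerate errors that persist forever. Its answer must also move the feature by a macroscopic amount. We first build driven systems that tolerate errors and arbitrary starts.

**Programs.** Consider the system

$$
\dot y_k=-\beta_ky_k^3+(Jy)_k+h_k+g_k\theta(t)+e_k(t),\qquad k=1,\dots,m,\tag{2}
$$

where $J$ is symmetric, $\beta_k>0$, and $m,\beta_k^{\pm1},|J_{kl}|,|h_k|,|g_k|\le K$. We call it a *$K$-program with answer $\varsigma\in\{\pm1\}$* if

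$$
\varsigma\,y_m\ge1/K\quad\text{whenever}\quad|\theta-1|\le1/K.
$$

This must hold for every initial state, all errors $|e_k|\le1/K$, and every clock with $0\le\theta(0)\le10^{-3}$ and $0\le\dot\theta\le1/K$. We may always increase $K$ or add dummy variables.

**Lemma 3 (Programs compute).** *A quantified Boolean formula of size $l$ can be converted in polynomial time into a $2^{\operatorname{poly}(l)}$-program with $\operatorname{poly}(l)$ variables. A monotone circuit of size $l$, with fan-in and fan-out at most two, can be converted in NC into an $O(l)$-program. In both cases the answer is $+1$ exactly when the value is true.*

The proof is in Appendix A.4. The next result adds a clock and an amplifier to a program and makes the whole system a gradient flow.

**Proposition 4 (From programs to quartic forms).** *Take a $K$-program with answer $\varsigma$, where $m$ is large, $n=m^2$ and $K\ge n^3$. There are an explicit quartic form $Q$ on $\mathbb R^n$ with coefficients in $[-1,1]$, a unit vector $a$, orthogonal unit vectors $z_\pm$, and $\eta=K^{-O(1)}$ with the following property.*

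*Draw a point from $\mathcal D(a,\lambda)$. With probability $1-o(1)$, uniformly in $\lambda$, every curve on the sphere that starts within $n^{-4}$ of this point and satisfies $|\dot z+\nabla_SQ|\le\eta$ stays within $10^{-3}$ of $\pm z_\varsigma$ after time $K^{O(1)}$.*

The proof is in Appendix A.5.

*Proof of Theorem 1(b).* Evaluating quantified formulas is PSPACE-complete (Stockmeyer and Meyer, 1973). Evaluating the circuits in Lemma 3 is P-complete (Greenlaw et al., 1995). Apply Lemma 3, Proposition 4 and Theorem 2 in turn, and set $u_\pm=X_1z_\pm$. With probability $1-o(1)$,

$$
\big\|WW^\top/(\epsilon V)-2X_0X_0^\top-u_\varsigma u_\varsigma^\top\big\|\le0.003
\qquad\text{for all }t\ge K^{O(1)}\log(1/\sigma).
$$

Since $W$ has rank $d$, this gives (1). The corpus has $V=\operatorname{poly}(l)$ and $N=K^{O(1)}$. Multiplying all counts by an integer does not change the loss, so we can make the time bound $N\log(1/\sigma)$.

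A gradient step of size $\vartheta$ from $W_k$ is the time-$\vartheta$ map of $\dot W=\vartheta^{-1}\log(I+\vartheta G(W_k))W$. On the bounded region containing the trajectory, this is a perturbed flow with $\|\Xi\|\le V^{O(1)}\vartheta$. The last sentence of Theorem 2 therefore covers $\vartheta\le N^{-2}$, once $N$ is a large enough power of $K$. ∎

## 5 FAQ

**Does this contradict the agreement between QWEMs and `word2vec` on Wikipedia?** No. It shows that the agreement depends on properties of the corpus. Unless P = PSPACE, an efficient predictive theory of exact `word2vec` needs assumptions on the data.

**Which simplification matters more?** Dropping either one gives hardness, but they enter at different orders. With signal strength $\epsilon$, the programmed dynamics are of order $\epsilon^{D-2}$ relative to the spectral dynamics, where $D$ is the degree of the first non-spectral Taylor term. Without reweighting, $D=3$. For the reweighted logistic loss, $D=4$. This is consistent with the ablation of Karkada et al., in which reweighting had the larger effect.

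**Does smaller initialization help?** No. One corpus works for all $\sigma\le V^{-C_0}$, so hardness persists as $\sigma\to0$, even for $d=1$.

**Limitations.** The results are worst-case. In the hard corpora, the co-occurrence signal and the $d$-th eigengap are exponentially small for PSPACE-hardness and inverse-polynomial for P-hardness. Only the $d$-th feature carries the computation. We do not treat untied weights, softmax losses, or losses that violate the symmetry condition in Setting 1.

## A Proofs

In a choice of parameters, $x\gg y$ means that $y$ is a sufficiently high fixed power of $x<1$. Parameters are chosen from left to right. We write $O^*(x)$ for a quantity bounded by $n^Cx$, where $C$ depends only on the model. Appendices A.2 and A.3 share notation. Auxiliary symbols are otherwise local.

### A.1 Proof of Theorem 1(a)

Rescale so that $\partial_m^2\ell=1$. Put $\Gamma=\operatorname{diag}((VP_i)^{\alpha/2})$ and $Z=\Gamma W$. Then

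$$
\mathcal L=\tfrac1{4V}\|ZZ^\top-A\|_F^2+\text{const}.
$$

This function is analytic and coercive, so the flow converges to a critical point by the Łojasiewicz theorem.

At a critical point, rotate $Z$ to have orthogonal columns. Each nonzero column is an eigenvector of $A$ whose eigenvalue is its squared norm. If $Z$ is not a global minimum, some eigenvector orthogonal to all columns has eigenvalue larger than the smallest squared column norm. Adding a small multiple of it to that column lowers the loss at second order. By the center-stable manifold theorem, these strict saddles attract a null set.

Hence the column space converges almost surely to $\Gamma^{-1}$ times the top-$d$ eigenspace of $A$. Under the eigengap promise, this eigenspace is found by $\operatorname{polylog}(N)$ normalized squarings of the $d$-th exterior power of a positive definite shift of $A$. This takes time $\operatorname{polylog}(N)$ on $V^{O(1)}$ processors. ∎

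### A.2 Proof of Theorem 2: the corpus

Choose $\eta\gg\tau\gg\epsilon\gg1/N$.

**Step 1: the leading term.** Rescale so that $\partial_m^2\ell(1,0)=1$. By nondegeneracy, $x=\kappa-\partial_m\ell(r,0)$ is an analytic coordinate near $r=1$, with inverse $r(x)$. Then

$$
\ell(r(x),m)=\ell(r(x),0)+(\kappa-x)m+\tfrac12m^2+R(x,m),
$$

where every monomial of $R$ has total degree at least three and degree at least two in $m$. The model is not spectral, so $R\ne0$.

Let $R_D$ be the lowest-degree homogeneous part of $R$, of degree $D$. Let $c\,x^pm^q$ be its monomial with the largest $p$. If $p=0$, the symmetry condition makes $D$ even, so $D\ge4$.

**Step 2: a form that encodes $Q$.** Latent vectors will have three blocks: a *padding* block of dimension $d-1$, a *main* block of dimension $n$, and an *auxiliary* block. Put $\Lambda=\operatorname{diag}(2I,I,-I)$. We define a degree-$D$ form $S$ and identify it with its symmetric tensor.

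If $p=0$, the auxiliary block is empty. Set $S=\operatorname{sign}(c)\,Q(z)|z|^{D-4}$, where $z$ denotes the main block.

If $p\ge1$, write

$$
\operatorname{sign}\big((-1)^pc\big)\,Q(z)|z|^{2q-4}+\Theta|z|^{2q}=\sum_kS_k(z)^2,\tag{3}
$$

with polynomially many forms $S_k$ of degree $q$ and $\Theta=O^*(1)$. To do this, split each monomial of the first term into two degree-$q$ monomials $f,f'$, and use $\pm2ff'=(f\pm f')^2-f^2-f'^2$. The negative squares are absorbed by $\Theta|z|^{2q}$. Give each $k$ its own $p$ auxiliary coordinates, let $\pi_k$ be their product, and set $S=\sum_k\pi_kS_k(z)$.

Let $\iota$ negate the padding and main blocks. If $q$ is odd, let it also negate one coordinate of each $\pi_k$. In both cases $S$ is invariant under $\iota$.

**Step 3: words with prescribed moments.** Let $T_G$ be the $D$-th moment tensor of the standard Gaussian. We construct an $\iota$-invariant list of $V=n^{O(1)}$ vectors satisfying

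$$
\operatorname{mean}v_i=0,\qquad\operatorname{mean}v_iv_i^\top=I,\qquad T:=\operatorname{mean}v_i^{\otimes D}=\mu T_G+\tau S,\tag{4}
$$

where $\mu>0$ is a constant.

The averaging-set theorem of Seymour and Zaslavsky (1984) implies that, for every sufficiently large size, some list of real numbers of that size matches the first $2D$ Gaussian moments. Fix such a list whose size is a power of two. Its entries solve polynomial equations over $\mathbb Q$, so they can be taken algebraic.

Use the standard $2D$-wise independent sample space, given by polynomials of degree less than $2D$ over a binary field, with each coordinate uniform on this list. This yields polynomially many vectors $g$ whose moments through order $2D$ are Gaussian.

On the sphere $\{s\in\mathbb R^4:\operatorname{mean}s_l=0,\ \operatorname{mean}s_l^2=1\}$, the function $\operatorname{mean}s_l^D$ takes different nonnegative values at $(1,1,-1,-1)$ and $(3,-1,-1,-1)/\sqrt3$. Let $\mu$ be their midpoint. Every value near $\mu$ is attained on an arc joining these points, and can be located by bisection.

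Let $H_S$ be the Hermite polynomial with leading form $S$, so that $\mathbb E[H_S(g)g^{\otimes D}]=D!\,S$. Replace each $g$ by the four vectors $s_lg$, where

$$
\operatorname{mean}s_l^D=\mu+\tau H_S(g)/D!.
$$

This gives (4). Adjoining the images under $\iota$ preserves (4).

**Step 4: the induced force.** For symmetric $C$, define

$$
\Phi(C)=\operatorname{mean}_{i,j}R_D(v_i^\top\Lambda v_j,\ v_i^\top Cv_j).
$$

A monomial $x^{p'}m^{q'}$ contributes $\langle T,(\Lambda^{\otimes p'}\otimes C^{\otimes q'})T\rangle$.

Let $\Pi_1$ project onto the main block, and let $z$ be a unit vector in that block. Suppose that $\|C\|\le3$ and that the range of $C$ lies in the span of $z$ and the padding block. We claim that $f(C,z)=(\Pi_1-zz^\top)\nabla\Phi(C)z$ satisfies

$$
f=O^*(|Cz|),\qquad f=\nu_0\big(\nabla_SQ(z)+O^*(\tau)\big)+O^*(|Cz-z|),\tag{5}
$$

where $\nu_0$ is a positive constant times $\tau$ or $\tau^2$.

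For a main-block vector $z'\perp z$, the number $2z'^\top f$ is the derivative of $\Phi$ in the direction $zz'^\top+z'z^\top$. Write $\Phi=\Phi_G+\Phi_S$, where $\Phi_G$ is the value at $\tau=0$. Reflection along $z'$ preserves $T_G$, $\Lambda$ and $C$, and reverses this direction. So $\Phi_G$ contributes nothing.

If $p=0$, then

$$
\Phi_S=2c\mu\tau\langle S,C^{\otimes D}T_G\rangle+c\tau^2\langle S,C^{\otimes D}S\rangle .
$$

At $\Pi_1C=zz^\top$, this equals $2|c|\mu(D-1)!!\,\tau Q(z)+c\tau^2Q(z)^2$.

If $p\ge1$, every nonzero entry of $S$ has $p$ distinct auxiliary indices. The matrix $C$ annihilates those indices, so they must all meet factors of $\Lambda$. Only the monomial $x^pm^q$ has enough such factors. The other tensor then contains each of these auxiliary indices exactly once, and $T_G$ vanishes on such entries. Therefore

$$
\Phi_S=\frac{(-1)^pc\,\tau^2}{\binom Dp^2p!}\sum_k\langle S_k,C^{\otimes q}S_k\rangle .
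$$

By (3), its value at $\Pi_1C=zz^\top$ is a positive constant times $\tau^2(Q(z)+\Theta)$.

In both cases, $\Phi_S$ is a form of degree $q\ge2$ in $\Pi_1C$, and $\Pi_1C=z(Cz)^\top$. This proves (5).

**Step 5: the counts.** Put $\chi=\epsilon^{D-2}$ and $\gamma=\eta\chi\nu_0/2$, and regard $a$ as a main-block vector. Set

$$
x_{ij}=\epsilon\,v_i^\top(\Lambda+\gamma aa^\top)v_j+\rho_i+\rho_j,\qquad P_{ij}=r(x_{ij})/V^2 .
$$

We choose $\rho$ so that $P_i=1/V$, which gives $r_{ij}=r(x_{ij})$. Write $r(x)=1+r'(0)(x+E(x))$ with $E(x)=O(x^2)$. Since $\sum_jv_j=0$, the condition is

$$
\big((VI+\mathbf 1\mathbf 1^\top)\rho\big)_i=-\sum_jE(x_{ij}).
$$

This defines a contraction with factor $O^*(\epsilon)$ on a ball of radius $O^*(\epsilon^2)$. Its unique fixed point is $\iota$-invariant.

Let $X$ have rows $v_i^\top/\sqrt V$, and let $X_0,X_1$ be its padding and main blocks. Then $X^\top X=I$. The columns of $X_0$ and $X_1$ are odd under $\iota$, so they are orthogonal to $\mathbf 1$ and $\rho$. Hence

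$$
B:=X\Lambda X^\top+\frac{\mathbf 1\rho^\top+\rho\mathbf 1^\top-\kappa\mathbf 1\mathbf 1^\top}{\epsilon V}
$$

has the form $\operatorname{diag}(2I,I,B')$ in an orthonormal basis beginning with $X_0,X_1$, where $B'\preceq\frac12I$. We use this basis from now on. In it, $A=\epsilon V(B+\gamma aa^\top)$, whose $d$-th eigengap is $\epsilon V\gamma$.

Finally, round the $P_{ij}$ symmetrically to obtain integer counts. For bounded inner products, this changes $G$ and $A$ by $O^*(1/N)$. The eigengap promise holds, and we absorb the rounding into $\Xi$, so that $\|\Xi\|\le\epsilon^D$.

All numbers are needed to $O(\log(1/\eta))$ bits, and a bounded number of contraction steps suffices for $\rho$. This gives the stated running time.

### A.3 Proof of Theorem 2: the dynamics

**Step 1: rescaling.** Put $U=W/\sqrt{\epsilon V}$ and measure time in units of $1/\epsilon$. The perturbed flow becomes

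$$
\dot U=(B-UU^\top+H)U,\qquad H=\gamma aa^\top-\frac1{\epsilon V}\big[\partial_mR(x_{ij},w_i^\top w_j)\big]_{ij}+\frac\Xi\epsilon .
$$

Let $u=\|U\|^2$. With probability $1-O(1/n)$, $u(0)\le4\sigma^2/\epsilon$. As long as $\epsilon(1+u)$ is below a suitable inverse polynomial in $n$,

$$
\|H\|=O^*\big(\chi(1+u)^{D-1}\big)\le O^*\big(\epsilon(1+u)^2\big)\le(1+u)/10 .
$$

It follows that $\dot u\le2(2+\|H\|-u)u\le(5-u)u$. For large $C_0$, the smallness condition therefore persists, and $u(t)\le10+2/(t+2/u(0))$. Consequently,

$$
\int_0^1\|H\|\,dt=O^*(\sigma^2+\epsilon),\qquad\|H(t)\|=O^*(\chi)\quad(t\ge1).\tag{6}
$$

By the choice of $C_0$ and $\epsilon$, the integral is smaller than any inverse polynomial needed below.

**Step 2: the column space.** Write $U=FK$, with $K\in\mathbb R^{d\times d}$ and

$$
F=\begin{pmatrix}I&0\\Y&z\\Z&w\end{pmatrix},\qquad|z|=1,\qquad z^\top Y=0 .
$$

Put $\Delta=\|Y\|_F+\|Z\|_F+|w|$.

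To obtain $z(0)$, apply the main block of $U(0)$ to a unit kernel vector of its padding block, and normalize. The two blocks are independent, so $z(0)$ is uniform on the sphere. Standard Gaussian bounds show that, with probability $1-O(1/n)$, both $\Delta(0)$ and the condition number of $K(0)$ are $O^*(1)$, and $|a^\top z(0)|\ge n^{-2}$. The rest of the argument is deterministic.

Let $L=\begin{pmatrix}I&0&0\\0&z^\top&0\end{pmatrix}$, so that $LF=I$. Differentiating gives

$$
\dot F=(B+H)F-F\Omega,\qquad\dot K=\Omega K-KK^\top F^\top FK,\qquad\Omega=L(B+H)F+\dot LF .
$$

Here $LBF=\Omega_0:=\operatorname{diag}(2I,1)$. Reading off the blocks yields

$$
\begin{aligned}
\dot z&=(\Pi_1-zz^\top)Hz+O\big(\|H\|\Delta(1+\Delta)\big),\\
\|\Omega-\Omega_0\|&=O\big(\|H\|(1+\Delta)^3\big),\\
\dot\Delta&\le-\Delta/2+O\big(\|H\|(1+\Delta)^4\big).
\end{aligned}\tag{7}
$$

By (6), $\Delta$ stays $O^*(1)$, so these coordinates remain valid. Let $t_0$ be a large constant times $\log(1/\epsilon)$. Then $\Delta=O^*(\chi)$ for $t\ge t_0$, and $|z(t_0)-z(0)|\le n^{-10}$.

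**Step 3: the singular values.** The matrix $M=(KK^\top)^{-1}$ satisfies the linear equation

$$
\dot M=-\Omega^\top M-M\Omega+2F^\top F .
$$

Write $M=M_1+M_2$, where $M_1$ solves the homogeneous equation and $M_2(0)=0$. Both parts are positive semidefinite. Since $F^\top F=I+O(\Delta^2)$, we have $M_2=\Omega_0^{-1}+O^*(\chi)$ for $t\ge t_0$, after enlarging $t_0$.

Let $\varrho$ be the trace of the padding block of $M_1$, divided by $(M_1)_{dd}$. Then

$$
\varrho(0)=O^*(1),\qquad\dot\varrho\le-2\varrho+O\big(\|\Omega-\Omega_0\|(1+\varrho)^2\big).
$$

So $\varrho=O^*(\chi)$ for $t\ge t_0$. The equation for $(M_1)_{dd}$ now gives

$$
\log\operatorname{tr}M_1(t)=2\log(1/\sigma)-2t\big(1+O^*(\chi)\big)+O(\log(1/\epsilon)).
$$

After $t_0$, the trace decreases at exponential rate at least one. Let $t_*$ be the first time $t\ge t_0$ with $\operatorname{tr}M_1\le\chi$. Then

$$
t_*=(1+O^*(\chi))\log(1/\sigma)+O(\log(1/\epsilon)).\tag{8}
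$$

Put $C=L^\top M^{-1}L$. For $t\ge t_0$, this matrix satisfies the hypotheses of (5), and $UU^\top=C+O^*(\chi)$. There are three stages.

- *Waiting:* $\operatorname{tr}M_1\ge1/\chi$. The top eigenvector $\psi$ of $M_1$ is within $O(\sqrt\varrho)$ of the last coordinate vector, up to sign. Also $\psi^\top M^{-1}\psi\le d\chi$. Hence $|Cz|=O^*(\sqrt\chi)$.
- *Transition:* $\chi<\operatorname{tr}M_1<1/\chi$. This lasts at most $2\log(1/\chi)$.
- *Saturation:* $t\ge t_*$. Here $M^{-1}=\Omega_0+O^*(\chi)$, so $Cz=z+O^*(\chi)$. This also proves the claimed estimate on $WW^\top$.

**Step 4: motion on the sphere.** For $t\ge t_0$, make three replacements in $H$: replace $R$ by $R_D$, $x_{ij}$ by $\epsilon v_i^\top\Lambda v_j$, and $w_i^\top w_j$ by $\epsilon v_i^\top Cv_j$. Each changes $H$ by $O^*(\chi\epsilon)$, and $\|\Xi\|/\epsilon\le\chi\epsilon$. So (7) gives

$$
\dot z=\gamma(\Pi_1-zz^\top)aa^\top z-\chi f(C,z)+O^*(\chi\epsilon).\tag{9}
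$$

During saturation, (5) and the choice of parameters give $|\dot z/(\chi\nu_0)+\nabla_SQ|\le\eta$. In the original time units, this is the claim with $\nu=\epsilon\chi\nu_0$.

It remains to locate $z(t_*)$. Put $y=z/(a^\top z)-a$, so that $|y(0)|\le n^2$. During the waiting stage, (5) and (9) give

$$
\dot y=-\gamma y+O^*(\chi\sqrt\epsilon).
$$

However long this stage lasts, its accumulated error is $O^*(\chi\sqrt\epsilon/\gamma)\le n^{-6}$. The interval $[0,t_0]$ and the transition each change $y$ by $O(n^{-6})$. By (8), $e^{-\gamma t_*}=\sigma^\gamma+O^*(\chi\log(1/\epsilon))$. Therefore

$$
y(t_*)=\sigma^\gamma y(0)+O(n^{-6}).
$$

Since $z(0)$ is uniform, $z(t_*)$ is within $n^{-4}$ of a sample from $\mathcal D(a,\sigma^\gamma)$. ∎

### A.4 Proof of Lemma 3

Both constructions use the *latch* $\dot y=3y-y^3+u$. Call it *high* if $y\ge1$ and *low* if $y\le-1$. A low latch stays low while $u<2$, and a high latch stays high while $u>-2$. Starting from $|y|\le3$, an input $u\ge2.1$ makes it high within time 40, and $u\le-2.1$ makes it low within the same time.

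**Quantified formulas.** We may assume that the input is a NAND circuit $\psi(b_1,\dots,b_l)$ and that the task is to compute $v_0$, where

$$
v_l=\psi,\qquad v_k(b_1,\dots,b_k)=\exists b_{k+1}\ \neg v_{k+1}(b_1,\dots,b_{k+1}).
$$

We first allow $J$ to be lower triangular. Let the errors and the clock speed be at most $\delta$, which is chosen last. Bounds written $2^{\rm poly}$ are independent of $\delta$. Cubic damping brings any initial state into a box of size $2^{\rm poly}$ in unit time.

*Arithmetic.* A *gate* is an equation $\dot y=-y^3-y+u$, where $u$ is affine in $\theta$ and earlier variables. Its equilibrium $\mathcal H(u)$ satisfies $\mathcal H(2)=1$ and $\mathcal H''(2)=-3/32$. For bounded $x$,

$$
x^2=-\tfrac{32}3\tau^{-2}\big(\mathcal H(2+\tau x)+\mathcal H(2-\tau x)-2\big)+O(\tau^2).
$$

Products follow by polarization. Take $\tau$ exponentially small. Then affine functions of the gate equilibria evaluate any polynomial-size arithmetic circuit in $\theta$ with bounded intermediate values, to accuracy $10^{-3}$.

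The equilibria are $2^{\rm poly}$-Lipschitz in $\theta$, and each gate contracts at rate at least one. By induction along the gates, they track their equilibria to within $2^{\rm poly}\delta$ after polynomial time.

*Nested clocks.* Compute $\theta_0=-1+1.98\,\theta$ and $\theta_{k+1}=T_7(\theta_k)$, where $T_7$ is the Chebyshev polynomial. This way of multiplying frequencies also appears in Nesterov's Chebyshev–Rosenbrock function. Write $\theta_k=-\cos(\pi x_k)$ with $x_k\in[0,1]$.

When $x_k$ rises through $[2/7,3/7]$ or $[4/7,5/7]$, the phase $x_{k+1}$ rises from 0 to 1. Call the $0.01$-neighborhoods of $3/7$ and $5/7$ the *sampling windows*. When $x_k$ is in either window, $x_{k+1}>0.9$.

By the Weierstrass theorem, there are fixed rational polynomials $w$ and $B$ in $-\cos\pi x$ with these properties:

- $-4\le w\le2.1$ everywhere;
- $w\le-3$ for $x\le0.1$, and $w\ge-1$ for $x\ge0.2$;
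- $w\ge1.9$ on the middle half of each sampling window, and $w\le1$ outside the windows;
- $0\le B\le1$, with $B\le0.01$ for $x\le0.45$ and $B\ge0.99$ for $x\ge0.55$.

Use $B(\theta_k)$ as the bit $b_{k+1}$. Evaluate $\mathrm{NAND}(b,b')$ as $3f^2-2f^3$ with $f=1-bb'$. This preserves both the interval $[0,1]$ and accuracy $0.01$. Let $\tilde\psi$ be the resulting circuit value.

*Latches.* Put $L_l=4\tilde\psi-2$. For $k=l-1,\dots,0$, add a latch $L_k$ with input $w(\theta_k)-L_{k+1}/4$. After settling, all $|L_k|\le3$. For small $\delta$, settling ends while $x_0<0.05$, and all input errors are then below $0.01$. The properties of $w$ imply the following.

- The interval $0.05\le x_k\le0.1$ resets $L_k$ to low.
- While $x_k\ge0.2$, a high $L_k$ stays high.
- A low $L_k$ stays low outside the sampling windows, and also whenever $L_{k+1}$ is high.
- If $L_{k+1}$ is low throughout a sampling window, $L_k$ becomes high.

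An exponentially small $\delta$ leaves enough time for each switch.

We prove a claim by downward induction on $k$. Suppose that $x_k$ rises from at most $0.05$ to $0.9$ and then remains at least $0.9$, while $b_1,\dots,b_k$ keep fixed Boolean values. Then, while $x_k\ge0.9$, $L_k$ is high if $v_k$ is true and low otherwise.

For $k=l$, this is circuit evaluation. For $k<l$, the latch is first reset. By induction, $L_{k+1}$ represents $v_{k+1}(\dots,0)$ throughout the first sampling window and $v_{k+1}(\dots,1)$ throughout the second. So $L_k$ ends high exactly when one of these is false, which proves the claim. Near $\theta=1$ we have $x_0>0.9$, so the last variable $L_0$ holds the answer.

*Symmetrization.* Change variables to $\tilde y_k=\delta^ky_k$, and reflect the resulting triangular matrix across its diagonal. In the old variables, this adds $J_{kj}\delta^{2(k-j)}y_k$ to $\dot y_j$ for each $k>j$. The unit-time bound $2^{\rm poly}$ still holds. After that time, the new terms are errors smaller than $\delta/2$. The new system is a $K$-program with $K=\delta^{-3m}$.

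**Monotone circuits.** We use a one-way gadget of the kind familiar from bootstrap percolation (Goles et al., 2013). Build an undirected graph with thresholds $k_v$. True inputs have threshold 0, false inputs and OR gates have threshold 1, and AND gates have threshold 2.

For each wire from $v$ to $v'$, add two threshold-1 vertices adjacent to $v$. Join both to a new threshold-2 vertex, and join that vertex to $v'$. The maximum degree is six.

Call a vertex *active* if it is a true input, a true gate, or lies on a wire leaving one. An inactive vertex has fewer than $k_v$ active neighbors. The active vertices can be ordered so that each has at least $k_v$ earlier active neighbors.

For a small constant $\tau$, place a latch at each vertex, with input

$$
u_v=2+5(\theta-1)+\tau\Big(\sum_{v'\sim v}\frac{y_{v'}+1}3-k_v+\frac12\Big).
$$

The couplings are symmetric. After constant time, all $|y_v|\le3$. All latches then fall below $-1$ before $\theta$ reaches $0.1$. From then on, $y_v\le2+O(\tau)$ while $\theta\le1+1/K$.

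The first inactive vertex to reach $-1$ would have $u_v\le2-\tau/3$, and hence negative velocity. So inactive vertices remain low.

A constant time after $\theta$ reaches $1-\tau^2$, all $y_v\ge-1-O(\sqrt\tau)$, because $3y-y^3+2=(y+1)^2(2-y)$. A vertex with $k_v$ neighbors above $1.9$ then has $u_v\ge2+\tau/3$. It passes $1.9$ in time $O(1/\tau)$ and stays there. Thus all active vertices switch within time $O(m)$. Order the output vertex last, and take $K$ to be a large constant times $m$. ∎

### A.5 Proof of Proposition 4

Choose $1/K\gg\delta\gg s\gg\omega\gg\zeta\gg\eta$. Let $K'$ denote a sufficiently large fixed power of $K$, chosen before $\delta$.

**The form.** Split $z=(z_0,\tilde z)$ with $\tilde z\in\mathbb R^{m+3}$, and use coordinates

$$
\xi=\tilde z/|z_0|=(c,\ o,\ sb,\ sy).
$$

Here $c$ is a clock, $o$ is an amplifier, $b$ supplies the constant 1, and $y$ runs the program. Put $\theta=4c^2$ and

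$$
\begin{aligned}
q(\xi)={}&\tfrac12o^2\big(\tfrac14-c^2\big)-\tfrac12\omega\delta c^2-\zeta s^2\,o\,c\,b\,y_m\\
&+\omega s^2\Big[\frac{b^4-2b^2}{4\delta}+\sum_k\frac{\beta_ky_k^4}4-\frac{y^\top Jy}2-b\,y^\top(h+\theta g)\Big].
\end{aligned}
$$

As a polynomial in $\xi$, $q$ is the sum of a quadratic form $q_2$ and a quartic form $q_4$. Define

$$
Q(z)=|z_0|^2q_2(\tilde z)+q_4(\tilde z),\qquad z_\pm=(e_c\pm e_o)/\sqrt2 .
$$

On the sphere, $Q$ and its gradient are within $\sqrt\omega$ of those of $Q_0=\frac12z_o^2(\frac14|z_0|^2-z_c^2)$.

For $|\xi|\le2$, a time change by the factor $|z_0|^2\in[1/5,1]$ turns the flow into

$$
\dot\xi=-\nabla q+\psi\xi+O(\eta),\qquad\psi=2q_2(\xi).
$$

Writing $r=|(b,y)|$, we obtain

$$
\begin{aligned}
\dot c&=c\big(o^2+\omega\delta+\psi+O(\omega K's^2r^2)\big)+O(\zeta),\\
\dot o&=\big(c^2-\tfrac14+\psi\big)o+\zeta s^2cb\,y_m+O(\eta),\\
\dot b&=\omega\big[(b-b^3)/\delta+y^\top(h+\theta g)\big]+\psi b+O(\zeta/s),\\
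\dot y_k&=\omega\big[-\beta_ky_k^3+(Jy)_k+b(h_k+\theta g_k)\big]+\psi y_k+O(\zeta/s),\\
\psi&=o^2/4-\omega\delta c^2+O(\omega s^2r^2/\delta).
\end{aligned}\tag{10}
$$

The third and fourth equations give $r\dot r\le\psi r^2+\omega(1/\delta+K'r^2-2r^4/K')$. Hence

$$
\dot r/r\le\psi-\omega r^2/K'\qquad\text{whenever }r\ge\delta^{-1/3}.\tag{11}
$$

**The starting point.** Let $a$ have entries $1/n$ in the $c$ and $b$ coordinates, with the rest of its norm in the $z_0$ block. In the Gaussian vector defining $\mathcal D(a,\lambda)$, those two coordinates have variance at least $n^{-2}$. With probability $1-o(1)$, both have magnitude at least $n^{-2}$, the whole vector has norm at most $2\sqrt n$, and the $\tilde z$ block carries a fraction $O(\sqrt{m/n})$ of that norm.

The form is invariant under negating $(c,o)$ and under negating $(b,y)$. Both operations preserve the lines through $z_\pm$. So we may assume that initially

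$$
|\xi|\le10^{-3},\qquad c\ge1/K,\qquad sb\ge1/K .
$$

**Stage 1: the amplifier relaxes.** In time $5\log(1/\zeta)$, $o$ decays to $O(\zeta)$. The other coordinates of $\xi$ change by factors between $0.99$ and $1.01$, and by additive terms $O(\sqrt\omega\log(1/\zeta))$.

Restart time at this point. In the next two stages, we stop when $|o|=\sqrt\zeta$ or $\theta=1+1/K$.

**Stage 2: the program runs.** Use the slow time $\tau=\omega t$. By (10) and (11),

$$
r(\tau)\le\max\Big\{\delta^{-1/3},\ \min\big(r(0),\sqrt{K'/\tau}\big)\Big\}.
$$

Up to $\tau_0=K'\delta^{2/3}$, both $\int K'r\,d\tau$ and $\int s^2r^2\delta^{-1}\,d\tau$ are $o(1)$. So $c$ changes by a factor $1+o(1)$. Also $b$ remains above $0.9$, since it starts above 1 and $b-b^3\ge0$ on $[0,1]$.

After $\tau_0$, we have $r\le\delta^{-1/3}$. For $\tau\ge1$, (10) then gives

$$
b=1+O(\sqrt\delta),\qquad|\psi|\le\omega\delta,\qquad\frac{d\log c}{d\tau}\in[\delta/2,\,2\delta].
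$$

From $\tau=1$ onward, $y$ therefore obeys (2) with admissible errors and an admissible clock. Hence $\varsigma y_m\ge1/K$ whenever $|\theta-1|\le1/K$.

**Stage 3: the answer is read.** In the time variable $t$,

$$
\dot o=\big((\theta-1)/4+\psi\big)o+f,\qquad|f|\le\zeta,
$$

and $\varsigma f\ge\zeta s^2/(4K)$ whenever $|\theta-1|\le1/K$.

While $\theta\le1-\omega^{2/3}$, damping keeps $|o|\le5\zeta\omega^{-2/3}$. The clock spends time at least $1/\omega$ in $[1-1/K,\,1-1/(2K)]$. This is long enough for the forcing to make $\varsigma o>0$, and the sign persists afterward.

Crossing the interval $|\theta-1|\le\omega^{2/3}$ takes time $O(\omega^{-1/3}/\delta)$. The amplification factor over this interval is at most two, so $|o|$ remains below $\zeta/\omega<\sqrt\zeta$.

After that, the growth rate is at least $\omega^{2/3}/5$. Thus $\varsigma o$ reaches $\sqrt\zeta$ in time $O(\omega^{-2/3}\log(1/\zeta))$, before $\theta$ can reach $1+1/K$. At the stopping time,

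$$
\varsigma o=\sqrt\zeta,\qquad\theta\ge1+\omega^{2/3}.
$$

**Stage 4: the answer is amplified.** Continue while $|o|\le0.1$ and $1/2\le c\le0.9$. The term $\psi$ cancels in the equation for $r/c$. By (10) and (11), this ratio decreases whenever $r\ge\delta^{-1/3}$, so $r\le2\delta^{-1/3}$. Therefore

$$
o^2\le\dot c/c\le2o^2+\omega,\qquad
\dot o/o=c^2-\tfrac14+\tfrac14o^2+O(\omega)\in[\omega^{2/3}/5,\,1].
$$

So $c$ and $|o|$ both increase. If $c$ reaches $3/4$, then $\dot o/o\ge1/4$ from that time on. The remaining duration is then $O(\log(1/\zeta))$, and the remaining integral of $o^2$ is at most $0.02$. Hence $c$ stays below $0.9$, and the stage ends with $\varsigma o=0.1$.

Throughout the stage, $\frac d{dt}c^2\ge o^2/2\ge\frac14\frac d{dt}o^2$. At its end, $c^2-\frac14\ge0.002$, which gives $Q_0<-10^{-6}$.

**Stage 5: convergence.** On the set $\{Q_0\le-10^{-6}\}$, neither $z_c$ nor $z_o$ vanishes. A critical point of $Q_0$ on the sphere satisfies $\nabla Q_0=4Q_0z$. In this set, that equation forces $z_c^2=z_o^2=1/2$, and these four points are the global minima.

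Both $Q_0$ and $|\nabla_SQ_0|$ depend only on $|z_0|$, $z_c$ and $z_o$. By compactness, the gradient on this set is bounded below outside any fixed neighborhood of the minima, uniformly in $n$.

Since $\dot z=-\nabla_SQ_0+O(\sqrt\omega)$, the value of $Q_0$ decreases at a uniform rate outside such a neighborhood. The curve therefore enters a small sublevel set in bounded time and never leaves it. The signs of $z_c$ and $z_o$ are preserved, so the curve stays within $10^{-3}$ of $z_\varsigma$. The total time is $K^{O(1)}$. ∎
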